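# The Optimal Tradeoff Between Regret and Tree Size for Learned Pruning in MDP Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead search in a large MDP can be accelerated by expanding only the actions that a learned set function proposes. Pinto and Fern (2017) proved that if sets of size $k$ are learned with expected Q-cost $\Delta$, then depth $D$ search has regret at most $\Delta D$. We extend this guarantee to every tree size and determine the best possible form of the extension. The answer depends on one further quantity, the probability $\epsilon$ that a learned set contains no optimal action. First, we give a reduction to set learning whose regret decreases exponentially in $D$ for any $\epsilon<1$, at the price of a constant factor in the branching rate. With constant branching, every reduction that outputs an ordinary partial policy has worst-case regret linear in $D$. Second, for every depth and tree size, we compute the exact optimal constant in the bound on the value lost to pruning. Third, we evaluate this constant for large $D$ and find a sharp threshold at branching rate $k(1-\epsilon)^{-1}\epsilon^{-\epsilon/(1-\epsilon)}$. For $k\ge2$, the optimal regret is linear in $D$ below the threshold and exponentially small above it.

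**Keywords:** partial policy, tree search, reductions, set learning, boosting, lower bounds

## 1. Introduction

An agent with a simulator can choose each action by searching a tree of possible futures. The cost of this search is exponential in its depth, with a base that grows with the number of actions. It is therefore useful to learn offline which actions deserve to be expanded.

Pinto and Fern (2017) reduced this task to supervised set learning. Their strongest result, Theorem 5 of that paper, concerns the algorithm FT-QCM, which learns one set function per depth. Suppose that each function returns $k$ actions, the best of which is on average within $\Delta$ of optimal. Then the pruned tree has width $k^D$ and the regret of its root decision is at most $\Delta D$. Every level contributes its own error, so the guarantee weakens as the search looks further ahead.

The natural remedy is to learn several set functions per depth, each on the failures of the previous ones, and to expand their union. If each function misses all optimal actions with probability $\epsilon$, then $t$ functions give regret $\epsilon^{t-1}\Delta D$ at width $(tk)^D$. Removing the factor $D$ in this way requires a branching rate that grows like $\log D$. We will see that no other way of combining the functions into a partial policy keeps the branching rate constant.

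This paper shows that a constant branching rate suffices if each path of the tree has one allowance of fallback sets, shared across its levels. It then finds the best use of any given width $N$. Table 1 summarizes the results in terms of

$$\beta(\epsilon)=(1-\epsilon)^{-1}\epsilon^{-\epsilon/(1-\epsilon)}$$

and a quantity $F_D(N)$ that is computed by an explicit recursion.

| Method | Width | Regret bound |
|---|---|---|
| FT-QCM (Pinto and Fern, 2017) | $k^D$ | $\Delta D$ |
| Best ordinary partial policy, $k\ge 2$ (Corollary 7) | $(bk)^D$, any fixed $b$ | $\Theta(\Delta D)$ |
| FT-CAS (Theorem 2) | $\binom{D+m}{m}k^D$ | $\Delta\min\{D,\ \epsilon^m\binom{D+m}{m+1}\}$ |
| FT-CAS (Corollary 3) | $(bk)^D$, $b>\beta(\epsilon)$ | $\Delta e^{-\Omega(D)}$ |
| FT-OWA (Theorem 5) | any $N\ge k^D$ | $\Delta F_D(N)/\epsilon$ |

Table 1: Guarantees from sets of size $k$ with Q-cost $\Delta$ and miss rate $\epsilon$.

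The theorem of Pinto and Fern is the case $m=0$, or $N=k^D$. Our improvement uses two additional resources, a miss rate below one and a width above $k^D$. The matching lower bound (Theorem 6) shows that both are necessary.

## 2. Problem Setup

### 2.1 Online Tree Search

We consider a finite MDP with action set $A$ and rewards in $[0,1]$, a search depth $D$, and a root distribution $\mu_0$. The depth $d\in\{0,\dots,D-1\}$ is regarded as part of the state. Let $V^*$ and $Q^*$ be the optimal values in the depth $D$ expectimax tree. The *gap* of an action and the *Q-cost* of a set $B\subseteq A$ are

$$c(s,a)=V^*(s)-Q^*(s,a),\qquad c(s,B)=\min_{a\in B}c(s,a).$$

We write $[k]=\{1,\dots,k\}$ and use natural logarithms.

### 2.2 Search with a Pruning Rule

A *pruning rule* $T$ retains a nonempty set of actions at each history $(s_0,a_0,\dots,s_d)$. It is an *ordinary partial policy* if this set depends only on $s_d$. Let $V^T(s_0)$ be the expectimax value of the pruned tree, and let $\pi^T(s_0)$ be a root action attaining it. The regret and the value loss are

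$$\mathrm{REG}(T)=E\big[c(s_0,\pi^T(s_0))\big],\qquad \mathrm{LOSS}(T)=E\big[V^*(s_0)-V^T(s_0)\big],\qquad s_0\sim\mu_0 .$$

We measure size by *width*. An action node at the last level has width one. A state node has the sum of the widths of its children, and any other action node has their maximum. The width of $T$ is the largest width of a root. Keeping $k$ actions everywhere gives width $k^D$. If actions have at most $C$ successors, a tree of width $N$ has at most $C^{D-1}N$ leaves. We call $N^{1/D}$ the *branching rate*.

### 2.3 Learning Problem

A call to SETLEARN takes a distribution $\nu$ over the states of one depth and returns a function $\psi$ from states to sets of $k$ actions. For $\epsilon\in(0,1]$ and $\Delta>0$, the call is *$(\epsilon,\Delta)$-accurate* if

$$E_{s\sim\nu}\big[c(s,\psi(s))\big]\le\Delta\qquad\text{and}\qquad \Pr_{s\sim\nu}\big[c(s,\psi(s))>0\big]\le\epsilon .$$

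The first condition is the one used for FT-QCM. The second bounds the *miss rate* and is vacuous when $\epsilon=1$. The miss rate never exceeds the pruning error of Pinto and Fern, which requires one designated optimal action to be retained. An *$(\epsilon,\Delta)$-learner* is accurate on every distribution. Our upper bounds need accuracy only on the calls actually made.

A *reduction* calls SETLEARN finitely many times and outputs a pruning rule. The decision of the rule at a history may depend only on the earlier actions and on the values of the learned functions at the states of that history. Training is otherwise unrestricted. This definition covers FT-QCM, as well as unions, votes and any other aggregation of learned sets.

## 3. Learning Pruning Rules

Both of our algorithms produce a *program*. This is a rooted tree with all leaves at depth $D$, in which each edge is labeled by a map from states to actions, such as "the second element of $\psi(s)$" under a fixed order on $A$. A path of the program *generates* $(s_0,a_0,\dots,s_d,a_d)$ if its successive labels map each $s_i$ to $a_i$. The associated rule retains exactly the sequences generated by some path from the root.

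The second part of the following lemma is the argument of Pinto and Fern, which rests on the performance difference identity (Kakade and Langford, 2002).

**Lemma 1** *The rule $T$ of a program with $N$ leaves has width at most $N$. For any history-dependent policy $\pi$ that selects only retained actions,*

$$\mathrm{REG}(T)\le \mathrm{LOSS}(T)\le E_\pi\Big[\sum_{d=0}^{D-1}c(s_d,a_d)\Big].$$

**Proof** Fix a history and consider the program nodes whose paths generate it. Each edge leaving these nodes names exactly one action at the current state, so the retained actions partition these edges. By backward induction, the width at the history is at most the number of program leaves below these nodes.

Pruning cannot increase values, so $Q^*(s_0,\pi^T(s_0))\ge V^T(s_0)$. This gives the first inequality. For the second, $V^T(s_0)\ge V^\pi(s_0)$. By the Bellman equation, the expected sum of the gaps along a trajectory of $\pi$ telescopes to $E[V^*(s_0)-V^\pi(s_0)]$. ■

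Throughout, $J_1,J_2,\dots$ are independent variables with $\Pr[J_i\ge j]=\epsilon^j$ for $j=0,1,\dots$, and $S_i=J_1+\dots+J_i$. Thus $S_i$ counts the failures before the $i$-th success in independent trials that fail with probability $\epsilon$.

### 3.1 FT-CAS: Forward Training Cascade

FT-CAS takes an integer $m\ge0$ and a tolerance $\alpha\ge0$, which lets near-optimal actions count as successes. It learns a function $\psi_{d,j}$ for each *cell* $(d,j)$ with $0\le d<D$ and $0\le j\le m$.

Training uses a *reference walk*, which starts in cell $(0,0)$ at a state drawn from $\mu_0$. In cell $(d,j)$ at state $s$, the walk proceeds as follows.

- If $j<m$ and $c(s,\psi_{d,j}(s))>\alpha$, it stays at $s$ and moves to cell $(d,j+1)$.
- Otherwise it executes a best action of $\psi_{d,j}(s)$, draws the next state, and moves to cell $(d+1,j)$.

The walk stops at depth $D$.

**Algorithm 1** FT-CAS

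```
1: for d = 0, ..., D-1 do
2:     for j = 0, ..., m do
3:         ν[d,j] ← law of the walk's state, given that it visits (d,j)
4:         ψ[d,j] ← SETLEARN(ν[d,j])
5: return the rule retaining the paths with a_d ∈ ψ[d,j_d](s_d)
          for some 0 ≤ j_0 ≤ j_1 ≤ ... ≤ j_{D-1} ≤ m
```

Each $\nu_{d,j}$ depends only on functions already learned. A cell that is never visited may be given any previously learned function. There are $\binom{D+m}{m}$ nondecreasing index sequences, so the output comes from a program with

$$N_m=\binom{D+m}{m}k^D$$

leaves. With $m=0$ the algorithm is FT-QCM.

**Theorem 2** *Suppose that every visited cell with $j<m$ has $\Pr_{\nu_{d,j}}[c(s,\psi_{d,j}(s))>\alpha]\le\epsilon$, and that every visited cell with $j=m$ has $E_{\nu_{d,m}}[c(s,\psi_{d,m}(s))]\le\Delta$. Then the output of FT-CAS has width at most $N_m$, and*

$$\mathrm{REG}\le\mathrm{LOSS}\le\alpha D+\Delta\sum_{i=1}^D\Pr[S_i\ge m]\le \alpha D+\Delta\min\Big\{D,\ \epsilon^m\binom{D+m}{m+1}\Big\}.$$

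**Proof** The walk executes only retained actions. Those executed in cells with $j<m$ have gap at most $\alpha$. Let $K$ be the number of visited cells with $j=m$. Lemma 1 gives $\mathrm{LOSS}\le\alpha D+\Delta E[K]$.

To bound $E[K]$, define

$$u_{d,j}=\sum_{i=1}^{D-d}\Pr[S_i\ge m-j].$$

Then $u_{D,j}=0$ and $u_{d,m}=D-d$. For $j<m$ we have $u_{d,j+1}\ge u_{d+1,j}$, and conditioning on the first trial gives

$$u_{d,j}=(1-\epsilon)u_{d+1,j}+\epsilon u_{d,j+1}.$$

Let $p_{d,j}$ be the probability of visiting $(d,j)$, and let $e_{d,j}$ be the conditional probability of then moving to $(d,j+1)$. The increments of $u$ along the walk sum to $-u_{0,0}$, and each visit with $j=m$ contributes $-1$. Taking expectations,

$$E[K]=u_{0,0}+\sum_{d<D,\ j<m}p_{d,j}\,(e_{d,j}-\epsilon)\,(u_{d,j+1}-u_{d+1,j})\le u_{0,0}. \tag{1}$$

Finally, $S_i\ge m$ requires $m$ failures among the first $m+i-1$ trials, so $\Pr[S_i\ge m]\le\binom{m+i-1}{m}\epsilon^m$. These binomial coefficients sum over $i\le D$ to $\binom{D+m}{m+1}$. ■

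The proof makes no independence assumption about the errors of the learned functions. Training each cell on the states that reach it is what permits the comparison with independent trials. From here on we take $\alpha=0$.

**Corollary 3** *Let $\epsilon<1$ and $b>\beta(\epsilon)$. There are $C,\gamma>0$, depending only on $\epsilon$ and $b$, such that FT-CAS with $O(D^2)$ calls, all $(\epsilon,\Delta)$-accurate, has width at most $(bk)^D$ and $\mathrm{REG}\le \mathrm{LOSS}\le C\Delta e^{-\gamma D}$.*

**Proof** The function $G(x)=(1+x)^{1+x}x^{-x}$ is continuous and increasing. It equals $\beta(\epsilon)$ at $x=\epsilon/(1-\epsilon)=E[J_1]$. Choose $x>E[J_1]$ with $G(x)\le b$, and set $m=\lfloor xD\rfloor$. Then $\binom{D+m}{m}\le G(m/D)^D\le b^D$. The loss is at most $\Delta D\Pr[S_D\ge m]$, which decays exponentially by the Chernoff bound. ■

The gain can also be taken without enlarging the tree, by learning smaller sets. For example, $\beta(0.2)<1.87$. Hence sets of size $k/2$ with miss rate $0.2$ give exponentially small regret in a tree exponentially narrower than the one FT-QCM builds from sets of size $k$.

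### 3.2 FT-OWA: Forward Training with Optimal Width Allocation

The cascade divides its width among subtrees in one particular way. To find the best division we introduce an *ideal model*, which will turn out to be the worst case.

Its actions are pairs $(j,u)$ of a group $j\ge0$ and a position $u\in[k]$. At each step, every group independently draws $U_j$ uniformly from $[k]$ and $Z_j\sim\mathrm{Bernoulli}(\epsilon)$. Action $(j,U_j)$ costs $Z_j$, and the other actions of the group cost $\infty$.

For a finite set $T$ of action sequences of length $h$, let $T_a$ be the set of continuations of the first action $a$. The optimal expected cost of staying within $T$, when each draw is seen just before acting, is

$$\ell(T)=E\Big[\min_a\big(\mathrm{cost}(a)+\ell(T_a)\big)\Big]. \tag{2}$$

Here $\ell(\emptyset)=\infty$, and the set consisting of the empty sequence has cost zero. Define

$$F_h(N)=\min\{\ell(T): |T|\le N\}.$$

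For $x_1\le\dots\le x_r$, put $x_i=\infty$ for $i>r$ and let

$$\Phi(x_1,\dots,x_r)=E\Big[\min_{j\ge0}\big(Z_j+x_{jk+U_j}\big)\Big].$$

This is the value of (2) when the subtrees are sorted and placed group by group.

**Lemma 4** *If the finite values among the $\ell(T_a)$ are $x_1\le\dots\le x_r$, then $\ell(T)\ge\Phi(x_1,\dots,x_r)$. Consequently $F_h(N)$ is finite exactly when $N\ge k^h$. In that case $F_0(N)=0$, and for $h\ge1$,*

$$F_h(N)=\min\ \Phi\big(F_{h-1}(N_1),\dots,F_{h-1}(N_r)\big), \tag{3}$$

*where the minimum is over $r\ge k$ and integers $N_1\ge\dots\ge N_r\ge k^{h-1}$ with sum at most $N$.*

**Proof** Fix $y$. Let $n_j(y)$ count the actions $a$ of group $j$ with $\ell(T_a)\le y$, and let $n(y)=\sum_jn_j(y)$. The minimum in (2) exceeds $y$ with probability $\prod_j(1-p_j)$, where

$$p_j=\frac{(1-\epsilon)n_j(y)+\epsilon\, n_j(y-1)}{k}.$$

The sum of any $i$ of the $p_j$ is at most

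$$\frac{(1-\epsilon)\min\{ik,n(y)\}+\epsilon\min\{ik,n(y-1)\}}{k}.$$

The first $i$ groups of the sorted placement attain this bound for every $i$, and the total $\sum_jp_j$ does not depend on the placement. So the vector $p$ of the sorted placement majorizes that of any other. Since $\prod_j(1-p_j)$ is Schur-concave, the sorted placement minimizes this probability. Integrating over $y$ proves the first claim.

For finite arguments, $\Phi$ is nondecreasing, and it is finite exactly when $r\ge k$. The remaining claims follow by induction on $h$. ■

In particular, $F_D(k^D)=\epsilon D$. If $\epsilon=1$, then $F_D(N)=D$ for every $N\ge k^D$.

FT-OWA builds a program from the root down and divides the width at each node according to (3). Its training distributions are specified in the following proof. Their weights are differences of potentials, as in boost-by-majority (Freund, 1995).

**Theorem 5** *For every $N\ge k^D$, FT-OWA outputs a rule of width at most $N$. In any MDP in which its calls are $(\epsilon,\Delta)$-accurate,*

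$$\mathrm{REG}\le\mathrm{LOSS}\le\frac{\Delta}{\epsilon}F_D(N).$$

**Proof** Let $z=\Delta/\epsilon$. We prove the following by induction on $h$. For any $N\ge k^h$ and any distribution $\nu$ at depth $D-h$, we can build an $h$-level program with at most $N$ leaves, and a policy following it, whose expected total gap is at most $zF_h(N)$. Lemma 1 then gives the theorem. The case $h=0$ is trivial.

*Potentials.* Take a minimizer of (3), and put $x_i=F_{h-1}(N_i)$ and $t=\lceil r/k\rceil$. For $y\ge0$ and $1\le j\le t$, define

$$f_j(y)=E\big[\min\{y+x_{U_0},\ x_{jk+U_j}\}\big].$$

Set $g_t=f_t$, and $g_j=(1-\epsilon)f_j+\epsilon g_{j+1}$ for $j<t$. All these functions are finite, concave and nondecreasing in $y$, and they equal $E[x_{U_0}]$ at zero. Since $f_j$ is nondecreasing in $j$, we have $g_{j+1}\ge f_j$.

The minimum that defines $\Phi$ is attained either by group $0$ or by the first group with $Z_j=0$. Conditioning on $Z_0$ therefore gives

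$$F_h(N)=(1-\epsilon)g_1(0)+\epsilon g_1(1).$$

*The first set.* Learn $\psi_0$ on $\nu$, and let $y=y(s)=c(s,\psi_0(s))/z$. Accuracy means that $E[y]\le\epsilon$ and $\Pr[y>0]\le\epsilon$. Let $p\ge0$ be a supergradient of $g_1$ at $1$, and let $q=g_1(1)-p-g_1(0)$. Concavity gives $q\ge0$ and

$$g_1(y)\le g_1(0)+q\,\mathbf 1\{y>0\}+py.$$

Hence

$$E_\nu[g_1(y)]\le g_1(0)+\epsilon(p+q)=F_h(N). \tag{4}$$

*The fallback sets.* We learn $\psi_1,\dots,\psi_{t-1}$ in order. Let $I=I(s)$ be the first $j\ge1$ with $c(s,\psi_j(s))=0$, or $t$ if there is none. The function $\psi_j$ is learned on $\nu$ reweighted by

$$w_j(s)=\mathbf 1\{I\ge j\}\big(g_{j+1}(y)-f_j(y)\big)\ge0,$$

which depends only on earlier functions. If $w_j$ has zero mass, take $\psi_j=\psi_0$.

Put $W_j=\mathbf 1\{I<j\}f_I(y)+\mathbf 1\{I\ge j\}g_j(y)$. Then

$$W_{j+1}-W_j=w_j\big(\mathbf 1\{c(s,\psi_j(s))>0\}-\epsilon\big),$$

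which has nonpositive mean by accuracy. Since $W_1=g_1(y)$ and $W_t=f_I(y)$, inequality (4) yields

$$E_\nu[f_I(y)]\le F_h(N). \tag{5}$$

*The edges.* For each $j<t$, choose a permutation of $[k]$ and use it to assign the ordered elements of $\psi_j(s)$ to the edges $jk+1,\dots,jk+k$. Discard the edges numbered above $r$.

At state $s$, the policy considers the edge carrying a fixed best action of $\psi_0(s)$. If $I<t$, it also considers the edge carrying a fixed best action of $\psi_I(s)$, unless that edge was discarded. It selects the candidate edge $i$, with action $a$, that minimizes $c(s,a)/z+x_i$.

For independent uniform permutations, the mean of this minimum at $s$ is exactly $f_I(y)$. By (5), some fixed permutations satisfy

$$E_\nu[c(s,a)/z+x_i]\le F_h(N),$$

and we use these.

Delete any edge that is selected with probability zero. Below each remaining edge $i$, apply the induction hypothesis with width $N_i$ to the law of the next state given that $i$ was selected. The conditional expected future gap is at most $zx_i$. The expected total gap is therefore at most $zF_h(N)$. ■

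## 4. Optimality of the Reductions

### 4.1 A Matching Lower Bound

We next show that $F_D(N)/\epsilon$ is the smallest possible coefficient of $\Delta$ in a bound on the value loss. The same holds for regret, up to one level of depth.

**Theorem 6** *Fix $k$, $D$, $N\ge k^D$, $\epsilon\in(0,1]$ and $\eta>0$. The following hold for all sufficiently small $\Delta>0$.*

*(a) There are a finite MDP and an $(\epsilon,\Delta)$-learner for which every rule of width at most $N$ output by a reduction has*

$$\mathrm{LOSS}\ge\frac\Delta\epsilon\big(F_D(N)-\eta\big).$$

*(b) If $k,D\ge2$, there are a finite MDP and an $(\epsilon,\Delta)$-learner for which every such rule has*

$$\mathrm{REG}\ge\frac\Delta\epsilon\big(F_{D-1}(N')-\eta\big),\qquad N'=N-(k-1)k^{D-1}.$$

**Proof** (a) Let $z=\Delta/\epsilon<1$, and take $L$ groups of $k$ actions. A state consists of its depth, a position $U_j\in[k]$ for each group, and a set of exactly $\lceil\epsilon L\rceil-1$ *bad* groups. The root and every successor are drawn uniformly among the states of their depth, independently of the past.

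Action $(j,U_j)$ has reward $1-z$ if group $j$ is bad, and reward $1$ otherwise. All other actions have reward $0$. Some group is always good, so the gaps in these three cases are $z$, $0$ and $1$.

Under any distribution $\nu$, the probability that group $j$ is bad, averaged over $j$, is at most $\epsilon$. So some group is bad with probability at most $\epsilon$. The learner returns the constant function equal to that group. Its miss rate is at most $\epsilon$ and its Q-cost is at most $\epsilon z=\Delta$.

Since all learned functions are constant, the rule output by a reduction depends only on earlier actions. It is therefore a set $T\subseteq A^D$, and its width is $|T|$. Its value loss divided by $z$, which we denote by $\ell_{L,z}(T)$, obeys (2) with two changes. The cost $\infty$ is replaced by $1/z$, and the $Z_j$ are replaced by the indicators of the bad groups.

As $z\downarrow0$, induction on the length shows that $\ell_{L,z}(T)$ increases to the value $\ell_L(T)$ obtained by restoring the cost $\infty$. Whether this value is finite does not depend on the law of the indicators. As $L\to\infty$, the indicators of any fixed finite collection of groups converge in law to independent $\mathrm{Bernoulli}(\epsilon)$ variables. Hence $\ell_L(T)\to\ell(T)$.

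Up to renaming groups, there are finitely many sets of at most $N$ sequences of a common length at most $D$. We may therefore fix $L$ so that, for all small $z$ and all these sets,

$$\ell_{L,z}(T)\ge\min\{\ell(T),D\}-\eta. \tag{6}$$

Since $F_D(N)\le D$, this proves (a).

(b) We first note that if $T$ is nonempty and $\ell(T)=\infty$, then its value loss is at least $\kappa=k^{-ND}$, whatever the value of $z$. Indeed, for some choice of positions in the at most $N$ groups used at the first step, every retained action has gap $1$ or leads to a subtree with infinite $\ell$. That choice has probability at least $k^{-N}$, and induction gives the claim.

Let $f=F_{D-1}(N')-2\eta$. We will show that $\mathrm{REG}\ge z(f-\eta)$, which proves (b) after rescaling $\eta$. We may assume $f>0$.

Place a new root level above the depth $D-1$ version of the MDP in (a). A root state is a pair $(v,\theta)$ of independent variables. The position $v$ is uniform on $[k]$. The number $\theta$ equals $\kappa/2$ with probability $\delta=\eta/D$, and $zf$ otherwise. The root actions behave as follows.

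- Action $(0,v)$ has reward $1$ and enters the MDP of (a).
- The other actions of group $0$ have reward $1-\theta$ and enter a sink in which all later rewards are $1$.
- All remaining actions have reward $0$ and enter the same sink.

For small $z$, every root action other than $(0,v)$ has gap at least $\theta$. Group $0$ has zero Q-cost at the root, and every group has zero Q-cost in the sink. So constant functions still give an $(\epsilon,\Delta)$-learner, and the output is again a set $T\subseteq A^D$. Write $T_u$ for its subtree below $(0,u)$. There are three cases.

1. Some $T_u$ is empty. When $(v,\theta)=(u,\kappa/2)$, the optimal action is pruned. Hence $\mathrm{REG}\ge\delta\kappa/(2k)$.
2. All $T_u$ are nonempty, and some $\ell(T_u)=\infty$. When $(v,\theta)=(u,\kappa/2)$, the subtree of the optimal action loses at least $\kappa>\theta$. Search then prefers another action of group $0$, and again $\mathrm{REG}\ge\delta\kappa/(2k)$.
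3. All $\ell(T_u)$ are finite. By Lemma 4, each $|T_u|\ge k^{D-1}$, so each $|T_u|\le N'$ and $\ell(T_u)\ge F_{D-1}(N')$. By (6), the subtree of the optimal action loses more than $zf$. Search prefers another action whenever $\theta=zf$, so $\mathrm{REG}\ge(1-\delta)zf\ge z(f-\eta)$.

For small $z$ we have $\delta\kappa/(2k)\ge zf$, which completes the proof. ■

At $\epsilon=1$, the theorem says that a bound on Q-cost alone cannot improve the coefficient $D$ for value loss at any width. For regret, the coefficient cannot fall below $D-1$. The same conclusions hold at $N=k^D$ for every $\epsilon$. The construction also shows that the pruning rule must depend on the path.

**Corollary 7** *Fix $k,D\ge2$, $b\ge1$, $\epsilon\in(0,1]$ and $\eta>0$. For all small $\Delta$ there are an MDP and an $(\epsilon,\Delta)$-learner for which every ordinary partial policy of width at most $(bk)^D$ output by a reduction has*

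$$\mathrm{REG}\ge\frac\Delta\epsilon\Big(\big(\tfrac D2-1\big)\epsilon^{\lceil b^2\rceil}-\eta\Big).$$

**Proof** We repeat the proof of Theorem 6(b) with $f=(D/2-1)\epsilon^{\lceil b^2\rceil}-2\eta$. Only case 3 changes. The rule is now a product $B_0\times\dots\times B_{D-1}$, and in case 3 every $|B_d|\ge k$. The width bound then implies that at least $D/2$ levels have $|B_d|\le b^2k$. By Lemma 4, each such level below the root adds at least $\epsilon^{\lceil b^2\rceil}$ to $\ell(T_u)$. So $\ell(T_u)\ge f+2\eta$, which is all that case 3 requires. ■

### 4.2 The Shape of the Tradeoff

It remains to evaluate $F_D$. Let $\epsilon<1$. For $t\ge1$, let $X^{(t)}$ equal $J_1$ if $J_1<t$, and $0$ otherwise. This is the group used by a policy that tries $t$ groups and returns to the first when all of them fail. Let $H_t$ be the entropy of $X^{(t)}$. Then $H_1=0$, and $H_t$ increases to the entropy of $J_1$, which is $\log\beta(\epsilon)$.

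Define $\varphi$ by linear interpolation of the points $(H_t,\epsilon^t)$, with $\varphi(R)=0$ for $R\ge\log\beta(\epsilon)$. This function is continuous and convex. To check convexity, note that $X^{(t)}$ is obtained from $X^{(t+1)}$ by merging the values $t$ and $0$. Writing $\mathrm{ent}$ for the binary entropy, we get

$$\lambda_t:=\frac{H_{t+1}-H_t}{\epsilon^t-\epsilon^{t+1}}=\frac{\mathrm{ent}(\theta_t)}{\theta_t},\qquad\theta_t=\frac{(1-\epsilon)\epsilon^t}{1-\epsilon+\epsilon^t}.$$

Since $\theta_t$ decreases with $t$, the ratio $\lambda_t$ increases.

**Theorem 8** *Let $\epsilon<1$.*

*(a) For $R\ge0$ and $N=\lfloor(ke^R)^D\rfloor$, we have $F_D(N)\ge D\varphi(R)$ for every $D$, and $F_D(N)/D\to\varphi(R)$ as $D\to\infty$.*

*(b) For $m\ge0$ and $P=\Pr[S_D>m]$,*

$$P\le F_D(N_m)\le\epsilon\sum_{i=1}^D\Pr[S_i\ge m]\le(1+\epsilon D)P.$$

*If $\rho=\epsilon(D+m+1)/(m+2)<1$, the factor $1+\epsilon D$ can be replaced by $1/(1-\rho)$.*

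**Proof** *Lower bound in (a).* We may assume that $R\in[H_t,H_{t+1}]$ for some $t$. Put $\lambda=\lambda_t$ and $M=R+\lambda\varphi(R)$. Convexity gives $H_\tau+\lambda\epsilon^\tau\ge M$ for every $\tau\ge1$.

We claim that any finite nonempty list of real numbers $y_j$ satisfies

$$E\big[\min_j(\lambda Z_j+y_j)\big]+\sum_je^{-y_j}-1\ge M. \tag{7}$$

Sort the list as $y_0\le y_1\le\cdots$, and let $\tau$ count the entries that are at most $y_0+\lambda$. The minimum is attained at the first $j<\tau$ with $Z_j=0$, or at $0$ if there is none. This index has the law $q$ of $X^{(\tau)}$, so the expectation equals $\lambda\epsilon^\tau+\sum_jq_jy_j$. Summing the inequalities $q_jy_j+e^{-y_j}\ge q_j\log(1/q_j)+q_j$ shows that the left side of (7) is at least $H_\tau+\lambda\epsilon^\tau$. This proves the claim.

Now take a set $T$ attaining $F_D(N)$, and an optimal policy within it in the ideal model. At a node of $T$, let $p$ be the law of the selected action and let $H(p)$ be its entropy. The selected action always has the form $(j,U_j)$. With $y_j=-\log(k\,p(j,U_j))$, we therefore have

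$$H(p)+\lambda E[\mathrm{cost}]\ge\log k+E\big[\min_j(\lambda Z_j+y_j)\big]\ge\log k+M.$$

The last step applies (7) to the finite $y_j$, conditionally on the positions, and uses $E[\sum_je^{-y_j}]=1$.

Each draw is independent of the earlier actions, and the whole action sequence lies in $T$. The chain rule for entropy thus gives

$$\log N+\lambda F_D(N)\ge D(\log k+M).$$

Since $\log N\le D(\log k+R)$, it follows that $F_D(N)\ge D\varphi(R)$.

*Upper bound in (a).* The case $R=0$ is the identity $F_D(k^D)=\epsilon D$. Let $0<R'<R''<R<\log\beta(\epsilon)$. Choose $t_1,\dots,t_D$ from two consecutive integers so that the averages of $H_{t_i}$ and $\epsilon^{t_i}$ tend to $R'$ and $\varphi(R')$. Identify $J_i$ with the first group that has $Z_j=0$ at step $i$. Let $X_i=J_i$ if $J_i<t_i$, and $X_i=0$ otherwise.

Let $\mathcal G$ be the set of values of $X=(X_1,\dots,X_D)$ that have probability at least $e^{-DR''}$. Then $|\mathcal G|\le e^{DR''}$, and $\Pr[X\in\mathcal G]\to1$ by the law of large numbers. Form $T$ from the members of $\mathcal G$ by replacing any suffix with zeros and allowing all positions. For large $D$,

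$$|T|\le(D+1)k^De^{DR''}\le N.$$

Consider the policy that uses group $X_i$ while $(X_1,\dots,X_i)$ is a prefix of a member of $\mathcal G$, and group $0$ afterwards. It stays within $T$, and its expected cost is at most

$$\sum_i\epsilon^{t_i}+D\Pr[X\notin\mathcal G]=D\varphi(R')+o(D).$$

Letting $R'\uparrow R$ proves the claim. The range $R\ge\log\beta(\epsilon)$ follows because $F_D$ is nonincreasing and $\varphi$ is continuous.

*Part (b).* Take an optimal set $T$ of size at most $N_m$, sorted at every node as in Lemma 4. At step $i$, an optimal policy uses either group $J_i$ at cost $0$ or group $0$ at cost $1$. So its total cost is at least $1$ unless the sequence of the groups $J_i$, with their drawn positions, belongs to $T$.

A given sequence with groups $j_1,\dots,j_D$ has probability $k^{-D}(1-\epsilon)^D\epsilon^{j_1+\dots+j_D}$. The $N_m$ most likely sequences are exactly those with $\sum_ij_i\le m$, and their total probability is $1-P$. Hence $F_D(N_m)\ge P$.

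The second inequality follows by applying Theorem 6(a) to FT-CAS, using Theorem 2, and letting $\eta\to0$.

For the third, memorylessness gives $\epsilon\Pr[S_i\ge m]=\Pr[J_i\ge1,\ S_i>m]$. So the sum to be bounded is $E[Y]$, where $Y$ counts the indices with $J_i\ge1$ and $S_i>m$. If $S_D\le m$, then $Y=0$. Otherwise the first crossing of $m$ contributes one, and each later index contributes with probability $\epsilon$. Thus $E[Y]\le(1+\epsilon D)P$.

We also have $Y\le\max\{S_D-m,0\}$. For $s>m$,

$$\frac{\Pr[S_D=s+1]}{\Pr[S_D=s]}=\frac{\epsilon(s+D)}{s+1}\le\rho.$$

Therefore $\Pr[S_D>m+i]\le\rho^iP$, and $E[Y]\le P/(1-\rho)$ when $\rho<1$. ■

Together, Theorems 5, 6 and 8 show that at branching rate $bk$ the best possible bound on the value loss is

$$\Delta D\Big(\frac{\varphi(\log b)}{\epsilon}+o(1)\Big).$$

For $k\ge2$ the same is true of regret, since $N'$ has the same exponential growth rate as $N$ and $\varphi$ is continuous. The leading coefficient falls from $1$ at $b=1$ and reaches zero exactly at $b=\beta(\epsilon)$. For the choice of $m$ in Corollary 3, $\rho$ tends to a limit below one. The exponentially small loss bound of FT-CAS is then optimal for its width up to a constant factor.

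## 5. Implementation Details

To search with a cascade, each node stores the smallest index $j$ consistent with its path. It expands the actions in $\psi_{d,j}(s)\cup\dots\cup\psi_{d,m}(s)$. Each child receives the smallest index in this range whose set contains its action.

Training uses the same action values as FT-QCM. Samples from $\nu_{d,j}$ are obtained by running the reference walk and keeping the runs that visit $(d,j)$. Rarely visited cells need not be trained. If the hypotheses of Theorem 2 are dropped for all cells with $p_{d,j}<\delta$, each such cell with $j<m$ adds at most $\delta D$ to (1). Each such cell with $j=m$ adds at most $\delta D$ to the loss. The bound thus increases by at most $\delta D^2(m\Delta+1)$, and every remaining cell needs at most $1/\delta$ walks per example in expectation.

Later cells are trained on the failures of earlier ones, and these states may be harder to learn. The hypotheses of Theorem 2 should therefore be checked cell by cell, which can be done on held-out walks.

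FT-OWA can make up to $DN$ calls, whereas FT-CAS makes at most $D(m+1)$. The main role of FT-OWA is to identify the optimum.

## 6. Related Work

The closest work is that of Pinto and Fern (2017), from which we take the learning problem, the Q-cost and the use of a reference policy inside the pruned tree. Forward training is due to Ross and Bagnell (2010). Foster et al. (2024) obtain horizon-independent sample complexity for imitation when the expert lies in a known policy class. Our concern is a learner whose error stays fixed, so that the improvement must come from search.

Building a list by training each predictor on the failures of its predecessors is a known technique (Dey et al., 2013; Ross et al., 2013; Brukhim et al., 2023). Applied level by level, it gives the bound $\epsilon^{t-1}\Delta D$ from Section 1. Sunkaraneni et al. (2026) also amplify each step separately. They use a number of proposals logarithmic in the horizon, together with local selectors. Corollary 7 shows that level-by-level pruning cannot match the cascade.

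Brukhim et al. (2023) show that, when each example has a single correct label, a list learner with error $\epsilon<1/2$ can be boosted to arbitrary accuracy with lists of size $\lfloor k/(1-2\epsilon)\rfloor$. That method applies here if the learner can find one designated optimal action on every distribution, and our lower bound does not restrict that case. We assume only that the learner finds some good action, and Theorem 6 shows what remains possible then. Bressan et al. (2024) study the limits of cost-sensitive boosting for single predictions. Our grid of conditionally trained cells resembles martingale boosting (Long and Servedio, 2005). Here the moves through the grid depend on action values that are unavailable at search time, which is why the search must cover all of them.

An allowance of deviations along each path is the idea of limited discrepancy search (Harvey and Ginsberg, 1995). Doppa et al. (2014) relate the expected number of deviations to the error of a classifier, and Orseau et al. (2018) bound search effort by the probability that a policy assigns to a solution. These results concern deterministic search. In speculative decoding, Chen et al. (2024) allocate a node budget by dynamic programming, and Kobus and Gündüz (2025) bound the benefit of a draft tree by an entropy. The convex interpolation in Theorem 8(a) parallels the causal source coding theorem of Neuhoff and Gilbert (1982). We are not aware of earlier work that determines the optimal loss of a reduction to set learning at a given tree size.

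## 7. Summary and Future Work

We have shown that the bound $\Delta D$ is one endpoint of an exact tradeoff, $\Delta F_D(N)/\epsilon$, between pruning loss and tree width. Once the branching rate exceeds $k\beta(\epsilon)$, a cascade trained with $O(D^2)$ calls makes the regret exponentially small in the depth. For $k\ge2$, no reduction avoids linear regret below that rate.

The lower bound has a specific scope. It uses a large action set, stochastic transitions and small $\Delta$, and it concerns rules that observe states only through the learned sets. Better tradeoffs may be possible with few actions, with deterministic dynamics, or when pruning responds to the rewards seen during search. It is also open whether a polynomial number of calls can attain $F_D(N)$ at every width. Finally, our results are theoretical, and the performance of cascades within time-bounded Monte-Carlo tree search remains to be measured.

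## References

M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.

N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. arXiv:2307.00642, 2023.

Z. Chen, A. May, R. Svirschevski, Y. Huang, M. Ryabinin, Z. Jia, and B. Chen. Sequoia: Scalable and robust speculative decoding. In *Advances in Neural Information Processing Systems*, 2024.

D. Dey, T. Y. Liu, M. Hebert, and J. A. Bagnell. Contextual sequence prediction with application to control library optimization. In *Robotics: Science and Systems VIII*, 2013.

J. R. Doppa, A. Fern, and P. Tadepalli. Structured prediction via output space search. *Journal of Machine Learning Research*, 15:1317–1350, 2014.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Advances in Neural Information Processing Systems*, 2024.

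Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. In *International Joint Conference on Artificial Intelligence*, 1995.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

S. Kobus and D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.

P. M. Long and R. A. Servedio. Martingale boosting. In *Conference on Learning Theory*, 2005.

D. L. Neuhoff and R. K. Gilbert. Causal source codes. *IEEE Transactions on Information Theory*, 28(5):701–713, 1982.

L. Orseau, L. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. In *Advances in Neural Information Processing Systems*, 2018.

J. Pinto and A. Fern. Learning partial policies to speedup MDP tree search via reduction to I.I.D. learning. *Journal of Machine Learning Research*, 18:1–35, 2017.

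S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *International Conference on Artificial Intelligence and Statistics*, 2010.

S. Ross, J. Zhou, Y. Yue, D. Dey, and J. A. Bagnell. Learning policies for contextual submodular prediction. In *International Conference on Machine Learning*, 2013.

V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio, and T. Galanti. Inference-time amplification of weak reasoning models. arXiv:2605.14163, 2026.
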